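\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eqr}[1]{Eq.~\eqref{eq:#1}}

\title{Minimax Limits of Mixture Algorithms\\ for Unconstrained Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
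The method of mixtures divides an initial capital among bettors who wager preset fractions of their wealth. It underlies universal portfolios, many parameter-free algorithms, and many sequential tests. In one dimension it is exactly minimax optimal for unconstrained linear optimization. We determine its power in every dimension. For all symmetric gradient and comparator sets and every horizon, the capital a mixture needs in order to match the best comparator equals, up to absolute constants, the cost of a compression problem: describing the comparator in few bits by an estimate with small bias, variance and range.

It follows that mixtures, unlike mirror descent, are not universal. They attain a dimension-free asymptotic rate in a normed space if and only if the space is isomorphic to a Hilbert space. For $d\times d$ matrices under the operator norm their rate is $\Theta(d^{1/4}\sqrt T)$, while the minimax regret is $O(\sqrt{T\log d})$. This gap persists for i.i.d.\ data. Every test based on a mixture of Kelly bettors needs $\Omega(\sqrt d/\delta^2)$ samples to detect a mean of norm $\delta$, although $O(\log d/\delta^2)$ samples suffice. The largest possible ratio to the minimax value in dimension $n$ is $\Theta(n^{1/4})$.
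\end{abstract}

\section{Introduction}

McMahan~\cite{mcmahan} solved the one-dimensional unconstrained linear game for every concave loss benchmark. His solutions have a common form. On $\pm1$ gradients, his bounded-loss algorithm is a single Kelly bettor~\cite{kelly}, its symmetric version is a sum of two, and his general strategy is an average of bettors who fix all their betting fractions in advance. Averaging such bettors against a prior is now a standard way to design parameter-free algorithms and sequential tests. We ask how far this principle goes. Given a game in higher dimension, is there always a prior that is nearly minimax optimal? If not, what does the best prior achieve?

On each round $t=1,\dots,T$ the player picks $x_t\in\R^n$, the adversary picks $g_t\in\G$, and the player gains $g_t\cdot x_t$. Here $\G$ is a symmetric convex body: it is compact and convex, has nonempty interior, and satisfies $\G=-\G$. Write $G=\sum_t g_t$. For a convex benchmark $F:\R^n\to[0,\infty)$,
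\[
 \text{Regret}=F(G)-\sum_{t=1}^T g_t\cdot x_t .
\]
The loss benchmark of~\cite{mcmahan} is $L(G)=-F(-G)$. Standard regret against a symmetric convex body $\X$ corresponds to $F(G)=h_\X(G)=\max_{x\in\X}x\cdot G$. Bounded-loss betting corresponds to $F=\exp(h_\X/R)$. We write $\norm{v}_*=\max_{g\in\G}v\cdot g$ and $\G^\circ=\{v:\norm v_*\le1\}$, and $|\cdot|$ is the Euclidean norm.

\paragraph{Outline and Summary of Results}
Section~\ref{sec:mix} explains why mixtures are optimal in one dimension and defines the compression problem. Section~\ref{sec:gen} develops the general theory. A mean-reverting adversary shows that, for every benchmark, time-varying betting fractions are essentially no better than constant ones. We then convert any successful prior into a compression scheme for comparators, and conversely. This gives the main result, Theorem~\ref{thm:main}.

Section~\ref{sec:apps} gives three applications, summarized in Figure~\ref{fig:results}. Section~\ref{sec:hilbert} characterizes the norms in which mixtures are dimension-free. Section~\ref{sec:matrix} solves the operator-norm game for every dimension and horizon, and gives the lower bound for sequential testing. Section~\ref{sec:worst} finds the worst case over all geometries. We have not optimized the absolute constants.

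\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|llll|}
\hline
setting & minimax value $V^T$ & mixture value $M^T$ & result\\
\hline
$n=1$, any benchmark & see \cite{mcmahan} & $V^T$ & Proposition~\ref{prop:oned}\\
Euclidean norm & $\Theta(\sqrt T)$ & $\Theta(\sqrt T)$ & Theorem~\ref{thm:hilbert}\\
$\ell_p^n$, fixed $2<p<\infty$ & $\Theta(\sqrt T)$ & $\Omega(\sqrt{T\log n})$ & Theorem~\ref{thm:hilbert}\\
Schatten $p$-norm, fixed $2<p<\infty$ & $\Theta(\sqrt T)$ & $\Omega(d^{\frac14-\frac1{2p}}\sqrt T)$ & Theorem~\ref{thm:matrix}\\
operator norm & $O(\sqrt{T\log d})$ & $\Theta(d^{1/4}\sqrt T)$ & Theorem~\ref{thm:matrix}\\
worst $(\X,\G)$ in $\R^n$ & $V^T$ & $\Theta(n^{1/4}V^T)$ & Theorem~\ref{thm:worst}\\
\hline
\end{tabular}
\caption{Values for large $T$. In the rows that name a norm, $\G$ is its unit ball and $\X$ is the dual unit ball. Matrices are $d\times d$.}
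\label{fig:results}
\end{figure}

\paragraph{The Mixture Value of the Game}
The minimax value $V^T(F)$ is the least regret that an algorithm can guarantee. A \emph{bettor} is a sequence $v=(v_1,\dots,v_T)\in(\G^\circ)^T$, with wealth
\[
 w_t(v)=\prod_{s\le t}(1+v_s\cdot g_s)\ge0 .
\]
It is a \emph{Kelly bettor} if all the $v_t$ are equal. The bettor $v=0$ holds cash. A \emph{mixture} divides a capital $\eps$ among bettors according to a probability measure $\pi$, which may depend on $F$, $\G$ and $T$. It plays $x_t=\eps\int v_t\,w_{t-1}(v)\,d\pi(v)$, so its wealth is $\eps W_t$, where $W_t=\int w_t\,d\pi$. Define
\[
 M^T(F)=\inf\big\{\eps:\ \text{some $\pi$ has $\eps W_T\ge F(G)$ for all $g_1,\dots,g_T\in\G$}\big\}.
\]
The capital bounds both the worst-case loss and the regret, so $V^T\le M^T$. The mixture does not borrow: the money given to the bettors is the capital that is charged. Pooling two mixtures shows that
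\begin{equation}\label{eq:subadd}
 M^T(F_1+F_2)\le M^T(F_1)+M^T(F_2).
\end{equation}
We omit the argument when $F=h_\X$.

\paragraph{Related Work}
Mixtures of martingales were developed by Robbins~\cite{robbins}, and mixtures of Kelly bettors by Cover~\cite{cover91}. Ordentlich and Cover~\cite{ordentlich} used mixtures of time-varying all-in bettors to solve the minimax portfolio problem. The method appears in parameter-free learning~\cite{squint,orabonapal}, self-normalized concentration~\cite{delapena}, and testing by betting~\cite{orabonajun,multivariate}. Universal portfolios give tests with optimal asymptotic growth rates~\cite{wsj}. Our testing bound concerns a fixed significance level, where the dependence on dimension decides the sample size.

Mirror descent is known to be universal for online linear optimization~\cite{sst,gatmiry}. Cutkosky and Orabona~\cite{cutkosky} obtain unconstrained algorithms in Banach spaces by combining a scalar bettor with a separate learner for the direction. That algorithm is not a mixture, and our results show that no choice of prior can replace it. We know of no earlier characterization of $M^T$.

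Our upper bounds use the PAC-Bayes method~\cite{seldin,jang}, and for matrices we use the posteriors of Catoni and Giulini~\cite{catoni}. The new part is the matching lower bounds. The closest precedents concern Boolean classes. Livni and Moran~\cite{livni} show that PAC-Bayes bounds cannot explain the learnability of thresholds. Feldman and Xiao~\cite{feldman} relate priors that cover a class to one-way communication, and separate both from the Littlestone dimension. Communication protocols for inner products in normed spaces are studied in~\cite{andoni}. Theorem~\ref{thm:hilbert} parallels the factorization-norm bound of Linial and Shraibman~\cite{linial}. The gap between $\sqrt d$ and $\log d$ in Section~\ref{sec:matrix} parallels the gap between classical and quantum communication~\cite{raz,gavinsky}. Our proofs do not rely on these communication results.

\section{Mixtures and Their Alternatives}\label{sec:mix}

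The following restates the one-dimensional solution of~\cite{mcmahan}, whose binary form goes back to Cover~\cite{cover65}.

\begin{proposition}\label{prop:oned}
If $\G=[-1,1]$, then $M^T(F)=V^T(F)$ for every benchmark $F$.
\end{proposition}
\begin{proof}
By \cite[Theorem 1]{mcmahan}, $V^T(F)=2^{-T}\sum_{v\in\{\pm1\}^T}F(\sum_t v_t)$. Give the bettor $v\in\{\pm1\}^T$ the capital $2^{-T}F(\sum_tv_t)$. The total final wealth is then $\E F(\sum_t v_t)$ for independent signs $v_t$ with means $g_t$. By Jensen's inequality this is at least $F(G)$.
\end{proof}

So in one dimension all the adaptivity the player needs comes from the movement of wealth between bettors. The alternative is \emph{feedback}, where the fraction $v_t$ is computed from past gradients.

A standard example is matrix multiplicative weights~\cite{tsuda}. Let $\G$ be the operator-norm ball of $d\times d$ matrices, and let $\tilde g=\left(\begin{smallmatrix}0&g\\ g^\top&0\end{smallmatrix}\right)$. For $\lambda>0$, let $P_t$ be $\exp(\lambda\sum_{s<t}\tilde g_s)$ normalized to have trace one, and define $v_t$ by $v_t\cdot g=\tanh(\lambda)\tr(P_t\tilde g)$. The Golden--Thompson inequality and $e^{\lambda\tilde g}\preceq\cosh(\lambda)I+\sinh(\lambda)\tilde g$ give
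\begin{equation}\label{eq:mmw}
 \prod_{t=1}^T(1+v_t\cdot g_t)\ \ge\ \frac{\tr\exp(\lambda\tilde G)}{2d\cosh^T\lambda}\ \ge\ \frac1{2d}\exp\Big(\lambda\norm G_{\rm op}-\frac{\lambda^2T}2\Big).
\end{equation}
Playing $x_t=v_t/\lambda$ and tuning $\lambda$ gives $V^T\le\sqrt{2T\ln 2d}$. We will see that no mixture comes close to this.

\paragraph{A Compression Interpretation}
Fix a compactly supported probability measure $\mu$ on $\R^n$, called the \emph{codebook}. A \emph{code} for $x$ is a probability measure $\rho$ with $\KL(\rho\|\mu)<\infty$. We regard $z\sim\rho$ as a random estimate of $x$. Its length, second moment, range and bias are
\[
 k=1+\KL(\rho\|\mu),\qquad s^2=\max_{g\in\G}\E_\rho(z\cdot g)^2,\qquad b=\operatorname*{ess\,sup}_\rho\norm z_*,\qquad a=\big\|x-\E_\rho z\big\|_* .
\]
We call $k$ a length because, with shared randomness, a sender who knows $x$ can transmit a sample of $\rho$ in $O(k)$ expected bits~\cite{harsha}. The receiver then estimates $x\cdot g$ by $z\cdot g$. Define
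\begin{equation}\label{eq:cost}
 \C_T=\inf_\mu\,\sup_{x\in\X}\,\inf_\rho\ \big(s\sqrt{kT}+bk+aT\big),
 \qquad
 \C=\inf_\mu\,\sup_{x\in\X}\,\inf_{\rho:\,a=0}\ s\sqrt k .
\end{equation}
Thus $\C^2$ is the best product of length and second moment for unbiased compression of the comparator.

\section{Mixtures in General Geometries}\label{sec:gen}

We first prove a necessary condition for a mixture to achieve a benchmark. It replaces the $T$-round game by a single integral inequality.

\begin{theorem}\label{thm:revert}
Suppose a mixture satisfies $\eps W_T\ge F(G)$ on all sequences. Then there is a probability measure $\bar\pi$ on $\G^\circ$ such that, for every $y\in\frac T4\G$ and every probability measure $\nu$ on $\G$,
\begin{equation}\label{eq:nec}
 F(y)\le\sqrt e\,\eps\int\exp\Big(\theta\cdot y-\frac T{25}\E_{g\sim\nu}(\theta\cdot g)^2\Big)\,d\bar\pi(\theta).
\end{equation}
\end{theorem}

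\begin{proof}
Let $\beta=1-(1-1/T)^T\ge1-1/e$. For a bettor $v$, define
\[
 \theta_T=0,\qquad \theta_{t-1}=(1-1/T)\,\theta_t+v_t/T,\qquad \theta=\theta_0/\beta .
\]
Each $\theta_t$ lies in $\G^\circ$. So does $\theta$, which is a convex combination of the $v_t$. Let $\bar\pi$ be the law of $\theta$ when $v\sim\pi$.

Fix $y$ and $\nu$. Let $\xi_1,\dots,\xi_T$ be i.i.d., each a draw from $\nu$ multiplied by an independent uniform element of $\{\pm\frac12\}$. The adversary follows the mean-reverting process
\[
 S_0=-y/\beta,\qquad S_t=(1-1/T)S_{t-1}+\xi_t,\qquad g_t=S_t-S_{t-1}=\xi_t-S_{t-1}/T .
\]
By induction $S_t\in\frac T2\G$, so $g_t\in\G$. Also $\E G=-\beta S_0=y$. Convexity gives $F(y)\le\E F(G)\le\eps\E W_T$, so it remains to bound $\E w_T(v)$ for each bettor.

Let $\psi(u)=\ln\E e^{u\cdot\xi_1}$, an even convex function. Conditioning on the first $t-1$ rounds and using $1+q\le e^q$,
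\begin{align*}
 \E\nolimits_{t-1}\big[(1+v_t\cdot g_t)e^{-\theta_t\cdot S_t}\big]
 &=e^{-(1-1/T)\theta_t\cdot S_{t-1}+\psi(\theta_t)}\big(1-v_t\cdot\nabla\psi(\theta_t)-v_t\cdot S_{t-1}/T\big)\\
 &\le\exp\big(-\theta_{t-1}\cdot S_{t-1}+\psi(\theta_t)-v_t\cdot\nabla\psi(\theta_t)\big).
\end{align*}
Multiply by $w_{t-1}(v)\ge0$ and iterate from $\theta_T=0$. This gives
\[
 \E w_T(v)\le\exp\Big(\theta\cdot y+\sum_{t=1}^T\big[\psi(\theta_t)-v_t\cdot\nabla\psi(\theta_t)\big]\Big).
\]
We bound the sum by a telescoping one. We have $v_t=\theta_t+T(\theta_{t-1}-\theta_t)$, and $\psi(\theta_t)-\theta_t\cdot\nabla\psi(\theta_t)\le\psi(0)=0$ by convexity. The second derivative of $\psi$ in a direction $u$ is a variance of $u\cdot\xi_1$, so it is at most $\norm u_*^2/4$. Since $\norm{\theta_{t-1}-\theta_t}_*\le2/T$, Taylor's theorem gives
\[
 \psi(\theta_t)-v_t\cdot\nabla\psi(\theta_t)\le-T\,\nabla\psi(\theta_t)\cdot(\theta_{t-1}-\theta_t)\le T\big[\psi(\theta_t)-\psi(\theta_{t-1})\big]+\frac1{2T}.
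\]
Hence $\E w_T(v)\le\sqrt e\exp(\theta\cdot y-T\psi(\beta\theta))$. Finally, with $q=\E_\nu(\theta\cdot g)^2\le1$,
\[
 \psi(\beta\theta)=\ln\E_\nu\cosh(\beta\theta\cdot g/2)\ge\ln(1+\beta^2q/8)\ge\beta^2q/9\ge q/25 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:kelly}
If a mixture with capital $\eps$ achieves $F(G)$, then a mixture of Kelly bettors with capital $\sqrt e\,\eps$ achieves $F(G/5)$.
\end{corollary}
\begin{proof}
Use the constant fractions $\theta/5$ with $\theta\sim\bar\pi$. Given a sequence, apply \eqr{nec} with $y=G/5$ and $\nu$ uniform on $g_1,\dots,g_T$. Then use $e^{q-q^2}\le1+q$, valid for $|q|\le\frac12$, with $q=\theta\cdot g_t/5$.
\end{proof}

With Proposition~\ref{prop:oned}, this shows that mixtures of Kelly bettors are universal in one dimension, up to these two constants.

\paragraph{A recipe for optimal mixtures}
In the other direction, a codebook gives a mixture. We bet on rescaled samples from it and apply the usual PAC-Bayes argument.

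\begin{lemma}\label{lem:recipe}
Let $R>0$, and suppose every $x$ in a set $\X_0$ has a code with $s\sqrt{kT}+bk+aT\le R$ relative to one codebook $\mu$. Let $h(G)=\max\{0,\sup_{x\in\X_0}x\cdot G\}$. Then
\[
 M^T(h)\le16R\qquad\text{and}\qquad M^T\big(e^{h/(4R)}\big)\le2e^3,
\]
and both bounds are achieved by mixtures of Kelly bettors.
\end{lemma}
\begin{proof}
Draw $j\ge1$ with probability $2^{-j}$, and draw $z\sim\mu$. Use the constant fraction $v=jz/(4R)$ if $\norm v_*\le\frac12$, and hold cash otherwise.

Fix $x\in\X_0$ with code $\rho$, and take $j=\lceil k\rceil\le2k$. Since $bk\le R$, the condition $\norm v_*\le\frac12$ holds $\rho$-almost surely. We apply the Donsker--Varadhan inequality $\ln\int e^f d\mu\ge\E_\rho f-\KL(\rho\|\mu)$ together with $\ln(1+q)\ge q-q^2$:
\[
 \ln W_T\ge\frac j{4R}(x\cdot G-aT)-\frac{j^2s^2T}{16R^2}-k-j\ln2
 \ge j\Big(\frac{x\cdot G}{4R}-\frac14-\frac18-1-\ln2\Big).
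\]
Let $u=x\cdot G/(4R)$. If $u\ge3$, then $W_T\ge e^{u-3}\ge u-2$. So for every $u$ we have $4R(3+W_T)\ge x\cdot G$ and $e^3(1+W_T)\ge e^u$. Each left side is the wealth of a mixture that keeps part of its capital in cash.
\end{proof}

Our main theorem says that no mixture improves on this recipe by more than a constant factor.

\begin{theorem}\label{thm:main}
For all symmetric convex bodies $\X,\G\subset\R^n$ and all $T\ge1$,
\[
 \C_T/81\ \le\ M^T\ \le\ 16\,\C_T .
\]
Further,
\[
 \frac{\C}{45}\ \le\ \liminf_{T\to\infty}\frac{M^T}{\sqrt T}\ \le\ \limsup_{T\to\infty}\frac{M^T}{\sqrt T}\ \le\ 16\,\C .
\]
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The first is Lemma~\ref{lem:recipe}. For the second, fix $\eta>0$ and a finite $\X_0\subset\X$ with $h_\X\le(1+\eta)h_{\X_0}$. Apply the lemma to nearly optimal unbiased codes for $\X_0$. The terms $bk$ do not depend on $T$, so they vanish in the limit. Note that $\C<\infty$, since we may take $\mu$ uniform on the vertices of a polytope containing $\X$.

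\emph{From a mixture to a posterior.} Let $\eps>M^T$, and take $\bar\pi$ from Theorem~\ref{thm:revert}. Put $r=e^{3/2}\eps$, $\Y=\frac T4\G$ and $\mathcal A=\conv\{gg^\top:g\in\G\}$. Define the smooth convex function
\[
 f(y,A)=\ln\int\exp\Big(\theta\cdot y-\frac T{25}\theta^\top A\theta\Big)d\bar\pi(\theta).
\]
By \eqr{nec},
\begin{equation}\label{eq:fone}
 f(y,A)\ge1\qquad\text{whenever } y\in\Y,\ h_\X(y)\ge r,\ A\in\mathcal A.
\end{equation}
Fix $x\in\X$ with $\norm x_*>4r/T$. Let $(y^*,A^*)$ minimize $f$ over the nonempty compact convex set $\{y\in\Y:x\cdot y\ge r\}\times\mathcal A$. Let $\gamma$ be the probability measure whose density with respect to $\bar\pi$ is proportional to the integrand at $(y^*,A^*)$. Write $u=\E_\gamma\theta$ and $m=\max_{g\in\G}\E_\gamma(\theta\cdot g)^2$.

The optimality condition in $A$ says that $A^*$ maximizes $\E_\gamma\theta^\top A\theta$ over $\mathcal A$, and this maximum is $m$. Therefore
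\[
 u\cdot y^*-\frac{Tm}{25}-\KL(\gamma\|\bar\pi)=f(y^*,A^*)\ge1 .
\]
The optimality condition in $y$ says that $y^*$ minimizes $u\cdot y$ over $\{y\in\Y:x\cdot y\ge r\}$. Some $y\in\Y$ has $x\cdot y>r$, so Lagrange duality gives $\lambda\ge0$ with $u\cdot y^*=\lambda r-\frac T4\norm{u-\lambda x}_*$. Setting $J=\lambda r$, we obtain
\begin{equation}\label{eq:J}
 J\ \ge\ 1+\KL(\gamma\|\bar\pi)+\frac{Tm}{25}+\frac T4\norm{u-\lambda x}_* .
\end{equation}

\emph{From a posterior to a code.} Let $\bar\pi_j$ be the image of $\bar\pi$ under $\theta\mapsto r\theta/j$. The codebook is
\[
 \mu=\tfrac12\delta_0+\sum_{j\ge1}2^{-j-1}\bar\pi_j ,
\]
which does not depend on $x$. To encode $x$, put $j=\lfloor J\rfloor\ge1$. With probability $j/J$ draw $\theta\sim\gamma$ and send $z=r\theta/j$. Otherwise send $z=0$. Then $\E z=u/\lambda$. By \eqr{J} and the convexity of relative entropy,
\[
 a\le\frac{4r}T,\qquad s^2=\frac{r^2m}{jJ}\le\frac{25r^2}{jT},\qquad b\le\frac rj,\qquad k\le1+j+(j+1)\ln2\le4j .
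\]
So $s\sqrt{kT}\le10r$, and the total cost is at most $18r\le81\eps$. If instead $\norm x_*\le4r/T$, the code $\delta_0$ has cost at most $4r$. This proves $\C_T\le81M^T$.

\emph{Removing the bias.} We may take $\eps=O(\sqrt T)$ by the upper bound. Then $\{y:h_\X(y)\le r\}\subset\Y$ for large $T$. Since $f(0,A)\le0$, \eqr{fone} and convexity along rays give $f(y,A)\ge h_\X(y)/r$ for every $y\in\R^n$ with $h_\X(y)\ge r$. For $x\ne0$, the minimum of $f$ over $\{y\in\R^n:x\cdot y\ge r\}\times\mathcal A$ is therefore attained and is at least $1$.

Repeat the construction with this minimizer. The linear function $u\cdot y$ now attains its minimum over a halfspace. This forces $u=\lambda x$ with $\lambda\ge0$, and $u\cdot y^*=\lambda r$. The resulting code is unbiased, as is the code $\delta_0$ for $x=0$. Hence $\C\sqrt T\le10r\le45\eps$.
\end{proof}

The same quantity governs bounded-loss betting. By Lemma~\ref{lem:recipe}, a mixture achieves $\exp(h_\X/R)$ with capital $2e^3$ whenever $R>4\C_T$. Conversely, $\exp(h_\X/R)\ge h_\X/R$, so this benchmark requires capital at least $\C_T/(81R)$.

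\section{Deriving the Value of Mixtures}\label{sec:apps}

We now apply these tools to three questions, beginning with the dependence on dimension in a general norm.

\subsection{Only Hilbert spaces admit dimension-free mixtures}\label{sec:hilbert}

Let $\G$ be the unit ball of a norm $\norm\cdot$ on $\R^n$, and let $\X=\G^\circ$, so that $h_\X=\norm\cdot$. Let $D$ be the Banach--Mazur distance to Euclidean space, that is, the least distortion between $\norm\cdot$ and a norm given by an inner product.

\begin{theorem}\label{thm:hilbert}
For every norm, $\frac13\sqrt{\ln D}\le\C\le2D$.
\end{theorem}
\begin{proof}
For the upper bound, choose coordinates in which $|g|\le1$ on $\G$ and $|x|\le D$ on $\X$. Let $\mu$ be uniform on $\{\pm D\}^n$, and let $\rho$ be the product measure on this cube with mean $x$. Then
\begin{equation}\label{eq:cube}
 k\le1+|x|^2/D^2\le2,\qquad s^2\le\max_{g\in\G}\big((x\cdot g)^2+D^2|g|^2\big)\le2D^2,\qquad b\le D\sqrt n .
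\end{equation}

For the lower bound, let $R>\C$. Unbiased codes have $s\ge\norm x_*$, so $R\ge1$. Choose a finite $\X_0\subset\X$ with $h_{\X_0}\ge\frac34\norm\cdot$. Choose a codebook $\mu$ and unbiased codes $\rho_x$ with $s_x^2k_x\le R^2$ for $x\in\X_0$.

Let $\mu'$ minimize $\KL(\cdot\|\mu)$ over the convex hull of these codes. Csisz\'ar's Pythagorean inequality~\cite{csiszar} states that $\KL(\rho\|\mu)\ge\KL(\rho\|\mu')+\KL(\mu'\|\mu)$ for every $\rho$ in the hull. In particular, $1+\KL(\rho_x\|\mu')\le k_x$. Define the inner-product seminorm
\[
 N(g)=\big(\E\nolimits_{\mu'}(z\cdot g)^2\big)^{1/2}.
\]
Since $\mu'$ is an average of the codes, $N(g)\le R\norm g$.

For the reverse comparison, let $\phi=d\rho_x/d\mu'$. We have $\E_{\rho_x}(\ln\phi)_+\le\KL(\rho_x\|\mu')+1/e\le k_x$. So the event $B=\{\ln\phi>16R^2\}$ has $\rho_x(B)\le k_x/(16R^2)$. Applying Cauchy--Schwarz to each of the two terms,
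\[
 x\cdot g=\E\nolimits_{\mu'}\big[\phi\,\one_{B^c}\,z\cdot g\big]+\E\nolimits_{\rho_x}\big[\one_B\,z\cdot g\big]\le e^{8R^2}N(g)+\tfrac14\norm g .
\]
Maximizing over $\X_0$ gives $\norm g\le2e^{8R^2}N(g)$. Thus $D\le2Re^{8R^2}\le e^{9R^2}$.
\end{proof}

A Banach space is isomorphic to a Hilbert space exactly when $D$ is bounded over its finite-dimensional subspaces~\cite{tomczak}. By Theorems~\ref{thm:main} and~\ref{thm:hilbert}, this happens exactly when $\limsup_T M^T/\sqrt T$ is bounded over those subspaces.

For example, $\ell_p^n$ with $2<p<\infty$ has $D=n^{1/2-1/p}$, so mixtures pay a factor of order at least $\sqrt{\log n}$. In contrast $V^T\le\sqrt{(p-1)T}$, because $\frac12\norm\cdot_p^2$ is $(p-1)$-smooth. The same bound on $V^T$ holds for the Schatten $p$-norm~\cite{bcl}.

\subsection{An exponential gap for matrices}\label{sec:matrix}

Now let $\G$ be the unit ball of the Schatten $p$-norm on real $d\times d$ matrices, where $2<p\le\infty$, and let $\X=\G^\circ$. The case $p=\infty$ is the operator norm. Put
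\[
 \Delta=d^{1/2-1/p}.
\]
The adversary will hide a rank-one signal $H=\sigma\sigma'^\top/d$, where $\sigma,\sigma'$ are independent and uniform on $\{\pm1\}^d$. All Schatten norms of $H$ equal one. Every fixed matrix $U$ with Frobenius norm $\norm U_F\le d/2$ satisfies
\begin{equation}\label{eq:mgf}
 \E e^{U\cdot H}\le\prod_i\big(1-s_i(U)^2/d^2\big)^{-1/2}\le\exp\big(\norm U_F^2/d^2\big),
\end{equation}
where the $s_i(U)$ are its singular values. To see this, replace $\sigma$ and then $\sigma'$ by standard Gaussian vectors. Each replacement can only increase the expectation, and the product is the resulting Gaussian integral.

\begin{theorem}\label{thm:matrix}
For $T\ge\Delta$ we have $M^T\ge\sqrt{\Delta T}/12$. For the operator norm, uniformly over all $d$ and $T$,
\[
 M^T=\Theta\big(\min\{T,\ d+d^{1/4}\sqrt T\}\big).
\]
\end{theorem}

\begin{proof}
Let $r=\sqrt{\Delta/50}$ and $y=r\sqrt T\,H$. Then $y\in\frac T4\G$ when $T\ge\Delta$. Let $\nu$ put mass $\frac12$ on $H$ and spread the rest uniformly over the signed permutation matrices scaled by $d^{-1/p}$. With $q=\sqrt T\,\theta\cdot H$ and $\omega^2=T\norm\theta_F^2/d^2$, the exponent in \eqr{nec} is
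\[
 rq-\frac{q^2}{50}-\frac{\Delta^2\omega^2}{50}.
\]
We claim that for every $\theta$,
\begin{equation}\label{eq:fair}
 \E_H\exp\Big(rq-\frac{q^2}{50}-\frac{\Delta^2\omega^2}{50}\Big)\le1 .
\end{equation}
If $\Delta\omega\ge25r$, the exponent is nonpositive, because $rq-q^2/50\le25r^2/2$. Otherwise $U=r\sqrt T\theta$ has $\norm U_F=r\omega d\le d/2$. Then \eqr{mgf} bounds the left side by $\exp((r^2-\Delta^2/50)\omega^2)\le1$. Averaging \eqr{nec} over $H$ now gives $r\sqrt T\le\sqrt e\,M^T$, which proves the first statement.

Let $p=\infty$. Apply \eqr{nec} again, with $y=\min\{T/4,d/2\}H$ and $\nu=\delta_0$. Since $\norm\theta_F\le1$ on $\G^\circ$, \eqr{mgf} gives $M^T\ge e^{-3/4}\min\{T/4,d/2\}$. Together, the two lower bounds have the stated order for all $T$.

Holding cash gives $M^T\le T$. For the other upper bound, it suffices by Lemma~\ref{lem:recipe} to encode the matrices $uu'^\top$ with $|u|=|u'|=1$. We perturb both vectors, as in~\cite{catoni}. Let $\zeta,\zeta'$ be independent standard Gaussian vectors, each conditioned to have squared length at most $2d$. This event has probability at least $\frac12$. Put
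\[
 z=d^{1/4}u+\zeta,\qquad z'=d^{1/4}u'+\zeta',\qquad Z=zz'^\top/\sqrt d .
\]
Then $\E Z=uu'^\top$, and $|z|,|z'|\le3\sqrt d$. For the codebook, use the same formula for $Z$ with $z,z'$ independent standard Gaussians conditioned on the ball of radius $3\sqrt d$.

Each of $z,z'$ has relative entropy at most $\sqrt d/2+\ln2$, so $k\le4\sqrt d$. Also $b\le9\sqrt d$. Since $\E zz^\top\preceq\sqrt d\,uu^\top+2I$, and likewise for $z'$, every $g\in\G$ satisfies
\[
 \E(Z\cdot g)^2\le\big(d+4\sqrt d+4\norm g_F^2\big)/d\le9 .
\]
The cost of the code is at most $6d^{1/4}\sqrt T+36d$.
\end{proof}

The quantity $s\sqrt{kT}+bk+aT$ is a PAC-Bayes--Bernstein bound on $x\cdot G$. So no prior and posteriors in a bound of this form recover the $\sqrt{T\log d}$ of matrix concentration, and the Gaussian perturbation above is asymptotically optimal among them.

\paragraph{Borrowing does not help Kelly bettors}
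Suppose $T\ge\Delta$ is divisible by $4$, and keep $y$ and $\nu$ from the first part of the proof. Play $2y/T$ for $T/2$ rounds, followed by $T/4$ independent pairs $(g,-g)$ with $g\sim\nu$. Given $H$, a Kelly bettor with fraction $\theta$ has expected wealth at most $\exp(\theta\cdot y-\frac T4\E_\nu(\theta\cdot g)^2)$. By \eqr{fair}, no Kelly bettor profits in expectation on this random sequence. Yet $\norm G_p=\sqrt{\Delta T/50}$ always. So every mixture of Kelly bettors has worst-case regret at least $\sqrt{\Delta T/50}$, however much money it stakes.

\paragraph{A lower bound for i.i.d.\ data}
If the gradients have conditional mean zero, $W_t$ is a nonnegative martingale. Rejecting this hypothesis when $W_t\ge1/\alpha$ is then a sequential test of level $\alpha$. For a long time, such a test can have almost no more power than its level.

\begin{theorem}\label{thm:iid}
For each $\eta\in(0,\frac14]$ there are $c,\Delta_0>0$ with the following property. Let $\Delta\ge\Delta_0$, $\delta\in(0,\frac12]$ and $\alpha\in(0,1)$. For every mixture of Kelly bettors there is a distribution on $\G$, with mean of norm $\delta$, whose i.i.d.\ samples satisfy
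\[
 \Pr\Big(\max_{t\le c\Delta/\delta^2}W_t\ge1/\alpha\Big)\le\alpha+4\eta .
\]
\end{theorem}

The proof is in Appendix~\ref{ap:iid}. For the operator norm, such tests therefore need $\Omega(\sqrt d/\delta^2)$ samples. By \eqr{mmw} with $\lambda=\delta$ and Hoeffding's inequality, the feedback strategy reaches $1/\alpha$ with probability at least $0.9$ within $O(\log(2d/\alpha)/\delta^2)$ samples.

\subsection{The worst geometry in dimension $n$}\label{sec:worst}

Matrices give a ratio $M^T/V^T$ of about $n^{1/8}$ in the ambient dimension $n=d^2$. The worst case is larger.

\begin{theorem}\label{thm:worst}
There is an absolute constant $C$ such that, for all $\X,\G\subset\R^n$,
\[
 \limsup_{T\to\infty}M^T/V^T\le Cn^{1/4}.
\]
For every sufficiently large $n$, there are $\X,\G\subset\R^n$ with $V^T\le10\sqrt T$ and $M^T\ge n^{1/4}\sqrt T/24$ for all $T\ge\sqrt n$.
\end{theorem}

\begin{proof}
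\emph{Upper bound.} Let $\kappa=\liminf V^T/\sqrt T$. By John's theorem we may choose coordinates in which $|g|\le1$ on $\G$ and some symmetric distribution on $\G$ has covariance $I/n$. Any i.i.d.\ mean-zero adversary shows that $V^T\ge\E h_\X(G)$. The central limit theorem thus gives $\E h_\X(\zeta)\le\kappa\sqrt n$ for a standard Gaussian vector $\zeta$. Using instead the uniform distribution on a pair $\pm g$ gives $\max_{x\in\X}\norm x_*\le\sqrt{\pi/2}\,\kappa$.

Sudakov's inequality~\cite{vershynin} states that an $r$-separated subset $\X_0$ of $\X$ has $r^2\ln|\X_0|=O\big((\E h_\X(\zeta))^2\big)$. Take a maximal such set containing $0$, with $r=\kappa n^{1/4}$. Then $\ln|\X_0|=O(\sqrt n)$ and
\[
 h_\X(G)\le h_{\X_0}(G)+r|G| .
\]
Encode $\X_0$ by point masses, with a uniform codebook. Encode the Euclidean ball of radius $r$ as in \eqr{cube}. Both codes are unbiased, with $s\sqrt k=O(\kappa n^{1/4})$ and with $bk$ bounded independently of $T$. Lemma~\ref{lem:recipe} and \eqr{subadd} give the claim.

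\emph{Construction.} Draw $N=\lceil e^{\sqrt n}\rceil$ independent uniform vectors $z_1,\dots,z_N\in\{\pm1\}^n$. For large $n$, with positive probability they span $\R^n$ and have two further properties:
\begin{enumerate}
\item[(i)] $|z_\ell\cdot z_{\ell'}|\le3n^{3/4}$ whenever $\ell\ne\ell'$.
\item[(ii)] For every $\theta$ and every interval $I$, the fraction of indices $\ell$ with $\theta\cdot z_\ell\in I$ is within $e^{-\sqrt n/4}$ of the same probability under the uniform distribution on the cube.
\end{enumerate}
Property (i) follows from Hoeffding's inequality and a union bound. Property (ii) follows from the Vapnik--Chervonenkis bound for halfspaces, which gives expected uniform deviation $O(\sqrt{n/N})$~\cite{vershynin}. Define
\[
 \X=\conv\{\pm z_\ell\},\qquad \G=\conv\big(\{\pm z_\ell/n\}\cup\{\pm n^{-1/4}e_i\}\big).
\]

\emph{The minimax value.} By (i), for each $g\in\G$ we can write $z_\ell\cdot g=u_\ell+u'_\ell$ with $\norm u_1\le1$ and $\norm{u'}_\infty\le3n^{-1/4}$. Regard the points $\pm z_\ell$ as $2N$ experts, and give weight vectors $q$ the norm $\max\{|q|,\,n^{-1/4}\norm q_1\}$. The reward vectors then have dual norm at most $\sqrt2+3\le5$. On the simplex, the regularizer $\frac12|q|^2+n^{-1/2}\sum_iq_i\ln q_i$ is $1$-strongly convex in this norm, and its range is at most $2$ for large $n$. The standard bound for follow-the-regularized-leader gives $V^T\le5\sqrt{2\cdot2\,T}=10\sqrt T$.

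\emph{The mixture value.} Let $r^2=\sqrt n/50$. For an index $\ell$, take $y=r\sqrt T z_\ell/n\in\frac T4\G$, so that $h_\X(y)\ge r\sqrt T$. Let $\nu$ put mass $\frac12$ on $z_\ell/n$ and spread the rest uniformly over the points $n^{-1/4}e_i$. With $q_\ell=\sqrt T\,\theta\cdot z_\ell/n$ and $\omega^2=T|\theta|^2/n^2$, the integrand in \eqr{nec} is
\[
 \phi(q_\ell)\,e^{-r^2\omega^2},\qquad\text{where }\phi(q)=e^{rq-q^2/50}.
\]
The superlevel sets of $\phi$ are intervals, and $\max\phi=e^{\sqrt n/4}$. Integrating (ii) over the levels shows that the average of $\phi(q_\ell)$ exceeds its counterpart on the whole cube by at most $1$. That counterpart is at most $e^{r^2\omega^2/2}$, since $\phi(q)\le e^{rq}$. So the integrand has average at most $2$ over $\ell$, and $r\sqrt T\le2\sqrt e\,M^T$.
\end{proof}

\appendix
\section{An I.I.D.\ Adversary}\label{ap:iid}

We prove Theorem~\ref{thm:iid}. The data mix the hidden signal $H$ with a few random noise directions. Small bets collect almost nothing from the signal, and large bets are ruined by the noise.

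\begin{proof}
Set
\[
 \Lambda=128e^9,\qquad c=\frac\eta{4\Lambda},\qquad m=\lceil c\Delta\rceil,\qquad T=\lfloor c\Delta/\delta^2\rfloor,\qquad K=\frac{\Lambda d}{\Delta}\sqrt{mT}.
\]
Take $\Delta_0$ large enough that $c\Delta\ge1$ and $\sqrt{3/\eta}\,e^{-5m/2}\le\eta$. Then $\delta^2T\le m\le2c\Delta$, and so $\delta K\le\eta d/2$.

\emph{The distribution.} Let $\Gamma$ be a standard Gaussian matrix conditioned on $\norm\Gamma_{\rm op}\le4\sqrt d$. This event has probability at least $\frac12$, because the unconditioned norm has mean at most $2\sqrt d$~\cite{vershynin}. Let $B_1,\dots,B_m\in\G$ be independent copies of $\Delta\Gamma/(4d)$, and let $B_0=H$ be independent of them.

Given these matrices, the rounds are i.i.d. Each round draws an index $i$, equal to $0$ with probability $\frac12$ and otherwise uniform on $\{1,\dots,m\}$. It then draws a sign $\chi$ and sets $g=\chi B_i$. Under $Q$ the sign is fair. Under $P$ it has mean $2\delta$ when $i=0$ and is fair otherwise, so the mean gradient is $\delta H$.

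Both $P$ and $Q$ include the draw of the matrices, and our filtration contains the matrices at time $0$. It suffices to prove the bound under $P$, since some realization of the matrices then satisfies it. Over $T$ rounds, $\E_Q(dP/dQ)^2=(1+2\delta^2)^T\le e^{2m}$. Hence every event $A$ satisfies
\begin{equation}\label{eq:PQ}
 P(A)\le e^m\sqrt{Q(A)}.
\end{equation}

For a Kelly bettor with fraction $v$, let $\tau(v)=\lceil K/\norm v_F\rceil$, with $\tau(0)=\infty$. Write $W_t=W_t'+W_t''$, where $W'_t$ integrates over the bettors with $t<\tau(v)$ and $W''_t$ over those with $t\ge\tau(v)$.

\emph{Small bets.} Put $U(v)=\delta\min\{\tau(v)-1,T\}\,v$, so that $\norm{U(v)}_F\le\eta d/2$. By Jensen's inequality and \eqr{mgf},
\[
 \E e^{|U\cdot H|}\le\big(\E e^{|U\cdot H|/\eta}\big)^\eta\le(2e^{1/4})^\eta\le e^\eta .
\]
For $t\le T$ we have
\[
 W'_t\le\int e^{|U(v)\cdot H|}\,\frac{w_t(v)}{(1+\delta\,v\cdot H)^t}\,d\pi(v).
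\]
The right side is a nonnegative $P$-martingale with mean at most $e^\eta$. The maximal inequality gives
\begin{equation}\label{eq:small}
 P\Big(\max_{t\le T}W'_t\ge\frac1\alpha-\eta\Big)\le\frac{\alpha e^\eta}{1-\eta}\le\alpha+3\eta .
\end{equation}

\emph{Large bets.} Let $S_t\in\R^m$ have as its $j$th coordinate the sum of the signs drawn with index $j$ in the first $t$ rounds. Let $E_t$ be the event $\norm{S_t}_1\le4\sqrt{mT}$. Hoeffding's maximal inequality, with a union bound over $\{\pm1\}^m$, gives
\[
 Q(\text{$E_t$ fails for some $t\le T$})\le2^me^{-8m}\le e^{-7m}.
\]
Fix $v$ with $\tau=\tau(v)\le T$. We claim that
\begin{equation}\label{eq:ruin}
 \E\nolimits_Q\big[w_\tau(v)\one_{E_\tau}\big]\le2e^{-8m}.
\end{equation}
Given the matrices, $w_\tau(v)$ is the density with respect to $Q$ of another i.i.d.\ law $Q_v$ on the first $\tau$ rounds. Under $Q_v$, the quantity $\sum_j\sign(v\cdot B_j)S_{\tau,j}$ is a sum of $\tau$ independent variables in $[-1,1]$. Its mean is
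\[
 \bar s=\frac\tau{2m}\sum_{j=1}^m|v\cdot B_j| .
\]
If $\bar s\ge8\sqrt{mT}$, Hoeffding's inequality gives $Q_v(E_\tau)\le e^{-8m}$.

If $\bar s<8\sqrt{mT}$, then because $\tau\norm v_F\ge K$, the vector $(v\cdot B_j/\norm v_F)_{j=1}^m$ lies in the $\ell_1$ ball of radius $r=16m\Delta/(\Lambda d)$. This ball has volume at most $(2er/m)^m$. The coordinates of the vector are independent, with densities bounded by $4d/\Delta$. So this case has probability at most $(128e/\Lambda)^m=e^{-8m}$, which proves \eqr{ruin}.

Now define
\[
 Z_t=\int_{\{v:\,\tau(v)\le t\}}\one_{E_{\tau(v)}}\,w_t(v)\,d\pi(v).
\]
This is a nonnegative $Q$-submartingale, and $\E_QZ_T\le2e^{-8m}$ by \eqr{ruin}. It equals $W''_t$ whenever all the events $E_1,\dots,E_T$ hold. By Doob's inequality,
\[
 Q\Big(\max_{t\le T}W''_t\ge\eta\Big)\le e^{-7m}+\frac{2e^{-8m}}\eta\le\frac{3e^{-7m}}\eta .
\]
By \eqr{PQ}, the same event has $P$-probability at most $\sqrt{3/\eta}\,e^{-5m/2}\le\eta$. Adding this to \eqr{small} completes the proof.
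\end{proof}

\end{document}
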